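\documentclass[conference]{IEEEtran}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Xb}{\overline{X}}
\newcommand{\Hb}{\overline{H}}

\begin{document}

\title{The Price of Multi-User Privacy: A Square-Root Law for the Gray-Wyner System with Subset Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An encoder observes $K$ correlated memoryless sources on finite alphabets. Each of $K$ non-colluding decoders must recover its own source and learn nothing more. Tandon, Sankar and Poor showed that with one common link and $K$ private links only a G\'{a}cs-K\"{o}rner common part can be shared, so the sum rate is typically the sum of the $K$ marginal entropies. It is shown here that the dependence on $K$ disappears if the encoder may randomize and has a link to every subset of decoders. Let $\Hb$ be the joint entropy and $h$ the largest marginal entropy. For every $K$ and every source, vanishing leakage per symbol is achievable at sum rate $\Hb+6\sqrt{h\Hb}$, and vanishing unnormalized leakage at sum rate $4\Hb+2h$. Privacy therefore costs at most a constant factor, and under the per-symbol criterion its relative cost tends to zero with $h/\Hb$. The square-root term is necessary in the worst case. When the decoders want the nonzero parities of $d$ uniform bits, the minimum sum rate is $d+(2+o(1))\sqrt{d}$, and the rate-leakage tradeoff is determined to the same precision. The codes use block lengths at least exponential in $K$.
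\end{abstract}

\section{Introduction}

A data holder often serves many clients, each entitled to a different view of the same records. A health registry, for instance, may release one attribute of every patient to an insurer, another to a pharmacy, and many others to research groups. The views overlap statistically, and together they may have far less entropy than the sum of their separate entropies. Joint compression removes this redundancy, but it ordinarily exposes to each client data meant for the others. We ask how much of the gain from joint compression survives when no such exposure is allowed.

Tandon, Sankar and Poor \cite{TSP} posed this question for the Gray-Wyner system \cite{GW} with sources $\Xb=(X_1,\ldots,X_K)$, one common link and $K$ private links, and they found its rate-equivocation region. At maximal equivocation the common link can usefully carry only a $K$-variable form $C$ of the G\'{a}cs-K\"{o}rner common information \cite{GK}. Since $C=0$ whenever the joint distribution has full support, the sum rate typically rises from $H(\Xb)$ to $\sum_kH(X_k)$. The entire gain is lost, and the loss can be a factor close to $K$.

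This leaves open whether a loss of that size is inherent in privacy or is caused by the network. We therefore allow a link to every subset of the decoders, as in the usual many-source extension of the Gray-Wyner system (see \cite{HTLE}), and we allow the encoder to randomize. Equivalently, the encoder writes one string, each decoder may read a fixed subset of its positions, and the cost is the length of the string. No keys are shared in advance. Any key that a decoder uses is paid for in the sum rate.

Several neighboring problems have been studied. Distributed multi-user secret sharing \cite{SM,KMM,WLK} uses the same kind of storage, with independent messages. Correlated multi-secret sharing \cite{DPP} has our privacy condition. Its randomness cost is known for three and four binary secrets with shares held by pairs of parties \cite{Anil,Mar}. The closest in aim is the private random access problem of Chandar, Tchamkerten and Vatedka \cite{CTV1,CTV2}, where each decoder wants a single symbol of one long sequence. They show that stationary ergodic sequences can be privately compressed to their entropy rate, and that some non-ergodic ones incur a rate penalty. In our problem each decoder wants a whole sequence $X_k^n$, and the dependence across users is arbitrary. We know of no earlier bound for it that holds for all sources and is within a constant factor of the joint entropy.

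Write $\Hb=H(\Xb)$ and $h=\max_kH(X_k)$. We prove that, for finite memoryless sources and non-colluding decoders, maximal equivocation is achievable at a sum rate exceeding $\Hb$ by at most $6\sqrt{h\Hb}$. The bound involves neither $K$, nor the alphabet sizes, nor any common information. If each decoder may learn $\lambda$ additional bits per symbol, the excess is also at most $h\Hb/\lambda$. A converse valid for all codes shows that this tradeoff has the right order in the worst case. For the source consisting of all parities of $d$ bits, it gives the exact leading term of the excess as $d\to\infty$.

Our codes use the coded multicasting of Maddah-Ali and Niesen \cite{MN1,MN2}. That method has been applied to general functions in \cite{LMYA} and to linear functions in \cite{Wan}, and it has been combined with secret sharing in \cite{RPKP}. It requires each decoder to compute parts of what the \emph{other} decoders want, in order to cancel them. The difficulty is to permit this without revealing anything about the source, when the demands are arbitrary nonlinear functions of it. We use the fact that every symbol-by-symbol function commutes with permutations of time. The source is hidden by a random permutation, which is split into factors as in Kilian's randomization of group products \cite{Kilian}. Randomly permuted tables are used in a different way in \cite{CTV2}. That very long blocks can make a cryptographic overhead constant was shown for conditional disclosure of secrets in \cite{AA}.

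Section \ref{sec:system} gives the model. Section \ref{sec:results} states the three theorems and develops the coding method and the converse. Section \ref{sec:compare} compares the results with those of \cite{TSP}, and Section \ref{sec:conclusion} lists what remains open. The appendix proves the general upper bound.

\section{\label{sec:system}System Model}

The encoder observes $n$ independent copies $\Xb^n$ of $\Xb=(X_1,\ldots,X_K)$, which has finite support $\mathcal{X}$. Logarithms are to base $2$, $[K]=\{1,\ldots,K\}$, and
\[
\Hb=H(\Xb),\qquad h=\max_kH(X_k)>0 .
\]

A code of length $n$ has a randomized encoder that maps $\Xb^n$ to indices $J_S\in[M_S]$, one for every nonempty $S\subseteq[K]$. The encoder's randomness is private. Decoder $k$ observes
\[
V_k=(J_S:k\in S)
\]
and estimates $X_k^n$, with error probability $P_{e,k}$. The \emph{sum rate} is $\frac1n\sum_S\log M_S$, and the \emph{leakage} to decoder $k$ is
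\[
L_k=I(\Xb^n;V_k|X_k^n).
\]

A pair $(R,\lambda)$ is achievable if for every $\epsilon>0$ there is a code with sum rate at most $R+\epsilon$ and
\begin{equation}
P_{e,k}\leq\epsilon,\qquad L_k\leq n(\lambda+\epsilon),\qquad k\in[K].\label{ach}
\end{equation}
Let $R(\lambda)$ be the least $R$ for which $(R,\lambda)$ is achievable. The links together determine $\Xb^n$ with high probability, so $R(\lambda)\geq\Hb$. Without a privacy constraint the common link alone achieves $\Hb$.

\begin{remark}
The equivocation of \cite{TSP} is $E_k=\frac1nH(\Xb^n\setminus X_k^n|V_k)$. By Fano's inequality, $E_k=H(\Xb|X_k)-L_k/n+o(1)$ as $\epsilon\to0$. Thus $\lambda=0$ means maximal equivocation, which we call \emph{full privacy}. Our converses use only the average of the $L_k$, so all results also hold under a constraint on the total equivocation $\sum_kE_k$.
\end{remark}

\section{\label{sec:results}Main Contributions}

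\subsection{Sum Rate and Leakage}

The first theorem is our general upper bound. It is proved in the appendix.

\begin{theorem}
\label{Th1}For every $K$ and every finite memoryless source,
\begin{align}
R(0)&\leq\Hb+\sqrt{32h\Hb+4h^2}\leq\Hb+6\sqrt{h\Hb},\label{main0}\\
R(\lambda)&\leq\Hb+h\Hb/\lambda,\qquad\lambda>0.\label{main1}
\end{align}
\end{theorem}

In particular, $R(0)/\Hb\to1$ along any sequence of sources with $h/\Hb\to0$. A constant factor suffices even if the leakage must vanish without being divided by $n$.

\begin{theorem}
\label{Th2}For every $K$, every finite memoryless source and every $\epsilon>0$, there is a code with sum rate at most $4\Hb+2h+\epsilon$ such that $P_{e,k}\leq\epsilon$ and $L_k\leq\epsilon$ for all $k$. In particular, $R(0)\leq6\Hb$.
\end{theorem}

The \emph{parity source} of dimension $d\geq2$ has one decoder for each nonzero $a\in\mathbb{F}_2^d$, with $X_a=a\cdot Z$ and $Z$ uniform on $\mathbb{F}_2^d$. Here $K=2^d-1$, $\Hb=d$ and $h=1$.

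\begin{theorem}
\label{Th3}For the parity source,
\begin{equation}
R(\lambda)\geq d+\frac{d}{6(\lambda+\sqrt d)}\quad\text{if }\lambda+\sqrt d\leq\frac d{12}.\label{par1}
\end{equation}
As $d\to\infty$,
\begin{equation}
R(0)=d+2\sqrt d+O(d^{1/4}\log d),\label{par2}
\end{equation}
and for every fixed $t\geq0$,
\begin{equation}
\lim_{d\to\infty}\frac{R(t\sqrt d)-d}{\sqrt d}=
\begin{cases}
2-t,&0\leq t\leq1,\\
1/t,&t\geq1.
\end{cases}\label{par3}
\end{equation}
\end{theorem}

\begin{remark}
The smaller of the bounds in Theorem \ref{Th1} gives
\[
R(\lambda)-\Hb\leq\frac{7h\Hb}{\lambda+\sqrt{h\Hb}}
\]
for all sources. The parity source meets this bound within an absolute constant factor throughout the range in (\ref{par1}).
\end{remark}

\subsection{Serving $K$ Decoders at the Cost of One}

All our codes are built from the following object.

\begin{definition}
A \emph{role scheme} of length $n$ consists of:
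\begin{itemize}
\item a finite set $\mathcal{U}$ of roles;
\item a randomized map from $\Xb^n$ to finitely many \emph{shares} $Y_i$ in finite sets $\mathcal{Y}_i$, each held by a prescribed set of roles, where $Y^u$ denotes the tuple held by role $u$;
\item for every ordered pair $u\neq v$ of roles, an integer $Q_{uv}\geq1$ and \emph{hints} $\varphi_{k,u,v}(Y^v)\in\mathbb{Z}_{Q_{uv}}$, $k\in[K]$.
\end{itemize}
The \emph{view} of decoder $k$ in role $u$ is
\[
T_{k,u}=\big(Y^u,\ (\varphi_{k,u,v}(Y^v))_{v\neq u}\big),
\]
and the \emph{cost} of the scheme is
\[
\frac1n\Big(\sum_i\log|\mathcal{Y}_i|+\sum_{u\neq v}\log Q_{uv}\Big).
\]
\end{definition}

We call $\varphi_{k,u,v}$ the hint from $v$ to $u$. It depends on $k$, but the cost charges for it only once. The next proposition justifies this accounting. Its proof is the multicast of \cite{MN1,MN2}, applied to shares and hints.

\begin{proposition}
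\label{prop:role}Suppose that, for all $k$ and $u$, the view $T_{k,u}$ determines $X_k^n$ with error probability at most $\epsilon$, and $I(\Xb^n;T_{k,u}|X_k^n)\leq L$. Then there is a code of length $n|\mathcal{U}|^K$ whose sum rate is at most the cost of the scheme, with
\[
P_{e,k}\leq|\mathcal{U}|^K\epsilon,\qquad L_k\leq|\mathcal{U}|^KL .
\]
\end{proposition}

\begin{IEEEproof}
Split the source into blocks of length $n$, one for each map $\tau:[K]\to\mathcal{U}$, and run the scheme independently on each block. In block $\tau$, decoder $k$ has role $\tau(k)$. Send each share of that block on the link to exactly those decoders whose roles hold it.

Let $Y^v(\tau)$ be the tuple held by role $v$ in block $\tau$. Let $\tau[l\to u]$ be the map $\tau$ with its value at $l$ changed to $u$. For every $\tau$ and every ordered pair $u\neq v$, send
\begin{equation}
\sum_{l:\,\tau(l)=v}\varphi_{l,u,v}\big(Y^v(\tau[l\to u])\big)\bmod Q_{uv}\label{multicast}
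\end{equation}
on the link to the set $\tau^{-1}(v)$. Anything addressed to the empty set is dropped. For each $\tau$ we have sent at most one copy of each share and one element of each $\mathbb{Z}_{Q_{uv}}$, so the sum rate is at most the cost.

Suppose $\tau(k)=v$. For $l\neq k$, decoder $k$ still has role $v$ in block $\tau[l\to u]$, so it can compute term $l$ of (\ref{multicast}) from its own shares. The one remaining term is its own hint from $v$ in block $\tau[k\to u]$, where it has role $u$. As $\tau$ runs over the maps with $\tau(k)=v$, the map $\tau[k\to u]$ runs over all maps that give $k$ the role $u$.

It follows that $V_k$ and the collection of views $T_{k,\tau(k)}$, one from each block $\tau$, determine each other. The union bound gives the error probability. The blocks are independent, so their leakages add.
\end{IEEEproof}

The simplest application is to \emph{linear} sources, where $X_k=A_kZ$ for matrices $A_k$ and a uniform vector $Z$ over a finite field. Here linear secret sharing can protect the shares, as in \cite{RPKP}.

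\begin{proposition}
\label{prop:lin}Every linear source has a code with $P_{e,k}=0$ and $L_k=0$ for all $k$, and with sum rate at most $\Hb+2\sqrt{h\Hb}+2h$.
\end{proposition}

\begin{IEEEproof}
After factoring out the common kernel of the $A_k$, we may assume $H(Z)=\Hb$. Take $m$ source vectors $Z_1,\ldots,Z_m$, put $Z_0=0$, and let $U$ be an independent uniform vector. The roles are $0,\ldots,m$. Role $u$ holds $Y_u=U+Z_u$, and the hint from $v$ to any other role is $A_kY_v$.

In every role, decoder $k$ knows $A_kY_v$ for all $v$, and it recovers $A_kZ_v=A_kY_v-A_kY_0$. The share $Y_u$ is independent of the source. The hints $A_kY_v=A_kY_u+A_kZ_v-A_kZ_u$ are functions of $Y_u$ and $X_k^m$. Hence there is no leakage. The cost is
\[
\frac{(m+1)\Hb+(m+1)mh}{m}=\Hb+\frac{\Hb}m+(m+1)h .
\]
Take $m=\lceil(\Hb/h)^{1/2}\rceil$ and apply Proposition \ref{prop:role}.
\end{IEEEproof}

For general sources we replace translations by permutations of positions. For a word $x$ over $\mathcal{X}$, let $[x]_k$ be the word formed by the $k$th components of its letters. Every permutation $\pi$ of the positions satisfies
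\begin{equation}
[\pi x]_k=\pi[x]_k.\label{commute}
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{Th2}]
Let $P$ be the distribution of $\Xb$ and fix $\delta>0$. Let $\mathcal{T}$ be the set of words in which each $a\in\mathcal{X}$ occurs exactly $q_a=\lceil(1+\delta)nP(a)\rceil$ times. The standard bound on type classes \cite{CT} gives
\[
\log|\mathcal{T}|\leq n(1+\delta)\Hb+o(n),
\]
and shows that $[x]_k$ takes at most $2^{n(1+\delta)h+o(n)}$ values for $x\in\mathcal{T}$.

Padding: Let $F=1$ if some letter $a$ occurs more than $q_a$ times in $\Xb^n$, and $F=0$ otherwise. Then $\Pr(F=1)$ is exponentially small in $n$. If $F=0$, append the missing letters to $\Xb^n$ in uniformly random order, obtaining $\tilde X\in\mathcal{T}$. If $F=1$, let $\tilde X$ be a fixed element of $\mathcal{T}$. When $F=0$, the appended part of $[\tilde X]_k$ is uniform over the words of a composition that is determined by $X_k^n$. Therefore
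\begin{equation}
I(\Xb^n;[\tilde X]_k|X_k^n)\leq H(F)+\Pr(F=1)\,n\log|\mathcal{X}|,\label{pad}
\end{equation}
which tends to zero.

Codebook generation: Put $\nu=\lceil2^{3\delta n}\rceil$, $\eta=2^{-\delta n}$ and $N=\nu|\mathcal{T}|$. Draw independent uniform permutations $\pi_1,\ldots,\pi_N$ of the positions. For $x,y\in\mathcal{T}$, the number of $i$ with $\pi_ix=y$ is binomial with mean $\nu$. By the Chernoff bound, it exceeds $(1+\eta)\nu$ with probability at most $\exp(-2^{\delta n}/3)$. There are only exponentially many pairs $(x,y)$, so for large $n$ we can fix a list in which no count exceeds $(1+\eta)\nu$. For a uniform index $i$ and any $x\in\mathcal{T}$, the law of $\pi_ix$ then has divergence at most $\log(1+\eta)$ from the uniform law on $\mathcal{T}$.

Scheme: Let $I_0,I_1$ be uniform on $[N]$, independent of each other and of $(\Xb^n,\tilde X)$, and put $Y_e=\pi_{I_e}\tilde X$. There are two roles, and role $e\in\{0,1\}$ holds $(I_e,Y_{1-e})$. The hint to role $e$ is $[Y_e]_k$, which the other role can compute. By (\ref{commute}), the decoder obtains $[\tilde X]_k$ by inverting $\pi_{I_e}$, so it recovers $X_k^n$ when $F=0$.

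Leakage: The view is a function of $(I_e,[\tilde X]_k,Y_{1-e})$, and $I_e$ is independent of $(\Xb^n,\tilde X,Y_{1-e})$. The leakage is therefore at most
\begin{align*}
&I(\Xb^n;[\tilde X]_k|X_k^n)+I(\Xb^n,\tilde X;Y_{1-e})\\
&\qquad\leq I(\Xb^n;[\tilde X]_k|X_k^n)+\log(1+\eta),
\end{align*}
which tends to zero by (\ref{pad}).

The four shares and two hints cost at most $(1+\delta)(4\Hb+2h)+6\delta+o(1)$. Apply Proposition \ref{prop:role} with $\delta$ small and $n$ large, noting that the factor $2^K$ does not depend on $n$.
\end{IEEEproof}

\subsection{The Square-Root Term Is Necessary}

The converse balances two effects. Privacy makes it expensive to place source information on links that reach many decoders. On links that reach few decoders, the linear relations among the parities force redundancy.

\begin{proposition}
\label{prop:conv}Let $s$ be an integer with $2\leq s\leq d$, and let $r=2^s-1$, $0<\theta\leq1/r$ and $0<\mu\leq1$. Put $\kappa=(1-s/r)(1-r\theta)$. For the parity source,
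\begin{equation}
R(\lambda)-d\geq\min\big\{\mu d\theta,\ 2\sqrt{\kappa\mu d}\big\}-\mu(1+\lambda).\label{conv}
\end{equation}
\end{proposition}

\begin{IEEEproof}
Let $(R,\lambda)$ be achievable, and take a code of sum rate at most $R+\epsilon$ that satisfies (\ref{ach}). In this proof all entropies and mutual informations are divided by $n$, and the superscript $n$ is dropped. Terms $o(1)$ vanish as $\epsilon\to0$ with $d$ fixed. We use Fano's inequality without further mention.

Number the links $S_1,S_2,\ldots$ so that the fractions $p_j=|S_j|/K$ are non-increasing. Write $J_j=J_{S_j}$ and $J_A=(J_j)_{j\in A}$, and let $B_a=\{j:a\in S_j\}$, so that $V_a=J_{B_a}$. Define
\begin{gather*}
w_j=\tfrac1n\log M_{S_j},\qquad\rho_j=w_j-H(J_j|J_{<j}),\\
f_j=\tfrac1dI(Z;J_j|J_{<j}).
\end{gather*}
These numbers are nonnegative, $w_j-\rho_j\geq df_j$, and $\sum_jf_j=1-o(1)$. Hence
\begin{equation}
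R-d\geq\sum_j\rho_j-o(1).\label{stepA}
\end{equation}

\emph{Step 1: the cost of privacy.} For every decoder $a$,
\[
d-1-\frac{L_a}n\leq H(Z|V_a)\leq\sum_{j\notin B_a}H(J_j|J_{<j})+o(1).
\]
The second inequality holds because all the links together determine $Z$. Averaging over $a$ gives
\[
d-1-\lambda\leq\sum_j(1-p_j)(w_j-\rho_j)+o(1).
\]
Since $\sum_jw_j\leq R+\epsilon$ and $w_j-\rho_j\geq df_j$, we obtain
\begin{equation}
R-d+1+\lambda\geq\sum_j\rho_j+d\sum_jp_jf_j-o(1).\label{stepB}
\end{equation}

\emph{Step 2: a form of Shearer's inequality \cite{CGFS}.} For a set $A$ of links and a random variable $W$, let
\[
D(A|W)=\sum_{j\in A}w_j-H(J_A|W)\geq0 .
\]
For $A\subseteq B$, the chain rule and the fact that conditioning reduces entropy give
\begin{equation}
D(A|W)\leq\sum_{j\in A}\big(w_j-H(J_j|J_{B\cap[j-1]},W)\big).\label{shearer}
\end{equation}
The summands are nonnegative, and equality holds for $A=B$. So if $A$ is a random subset of a fixed set $B$ that contains each element with probability at most $\alpha$, then
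\begin{equation}
\mathbb{E}\,D(A|W)\leq\alpha D(B|W).\label{shearer2}
\end{equation}

\emph{Step 3: the cost of links that reach few decoders.} We claim that for every $i$ with $p_i\leq\theta$,
\begin{equation}
\sum_{j\geq i}p_j\rho_j\geq\kappa\sum_{j\geq i}f_j-o(1).\label{stepC}
\end{equation}
Put $W=J_{<i}$ and $g=\frac1K\sum_aH(X_a|W)$. The parities in a basis determine $Z$, and each vector of a uniformly random ordered basis is a uniform nonzero vector. Hence
\begin{equation}
g\geq\tfrac1dH(Z|W)\geq\sum_{j\geq i}f_j.\label{gbound}
\end{equation}

List the $r$ nonzero vectors of $\mathbb{F}_2^s$, starting with a basis. Let $a_1,\ldots,a_r$ be their images under a uniformly random injective linear map into $\mathbb{F}_2^d$. Any two of these form a uniform pair of distinct nonzero vectors. Entropies below are evaluated for a fixed map, and expectations are over the map. Define
\begin{gather*}
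P_l=\{j\in B_{a_l}:j\geq i\},\qquad A_l=P_1\cup\cdots\cup P_l,\\
G_l=P_l\cap A_{l-1}.
\end{gather*}

Fix $l>s$ and write $X=X_{a_l}$. This parity is a sum of some of $X_{a_1},\ldots,X_{a_s}$, so $H(X|J_{A_{l-1}},W)=o(1)$. It follows that
\begin{align*}
&D(A_l|W)-D(A_{l-1}|W)\\
&\quad=\sum_{j\in P_l\setminus G_l}w_j-H(J_{P_l}|J_{A_{l-1}},W)\\
&\quad\geq\sum_{j\in P_l\setminus G_l}w_j-H(J_{P_l}|J_{G_l},W,X)-o(1)\\
&\quad=D(P_l|W,X)-D(G_l|W,X)-o(1).
\end{align*}
Given $a_l$, a link $j\in P_l$ belongs to $G_l$ with probability at most
\[
(l-1)\frac{|S_j|-1}{K-1}\leq rp_j\leq r\theta .
\]
By (\ref{shearer2}), the conditional expectation of $D(G_l|W,X)$ is at most $r\theta D(P_l|W,X)$. Moreover, $(W,J_{P_l})$ includes $V_{a_l}$, so
\[
D(P_l|W,X)\geq I(X;J_{P_l}|W)\geq H(X|W)-o(1).
\]
Each of the $r-s$ increments thus has expectation at least $(1-r\theta)g-o(1)$, and
\[
\mathbb{E}\,D(A_r|W)\geq(r-s)(1-r\theta)g-o(1).
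\]
On the other hand, (\ref{shearer}) with $B=\{j:j\geq i\}$ gives
\[
\mathbb{E}\,D(A_r|W)\leq\sum_{j\geq i}\Pr(j\in A_r)\rho_j\leq r\sum_{j\geq i}p_j\rho_j .
\]
These two bounds and (\ref{gbound}) prove (\ref{stepC}).

\emph{Step 4: combining the costs.} Let $i_0$ be the first index with $p_{i_0}\leq\theta$. Multiply (\ref{stepC}) by $1/p_{i_0}$ for $i=i_0$, and by $1/p_i-1/p_{i-1}\geq0$ for $i>i_0$. These weights sum to $K$, which is fixed. Adding the inequalities gives
\begin{equation}
\sum_j\rho_j\geq\kappa\sum_{j:\,p_j\leq\theta}\frac{f_j}{p_j}-o(1),\label{stepD}
\end{equation}
and this is trivial if $i_0$ does not exist. Now add $\mu$ times (\ref{stepB}) to $1-\mu$ times (\ref{stepA}), and use (\ref{stepD}):
\begin{align*}
&R-d+\mu(1+\lambda)\\
&\quad\geq\sum_jf_j\Big(\mu dp_j+\frac{\kappa}{p_j}\mathbf{1}\{p_j\leq\theta\}\Big)-o(1).
\end{align*}
The bracket is at least $\mu d\theta$ if $p_j>\theta$, and at least $2\sqrt{\kappa\mu d}$ otherwise. Since $\sum_jf_j=1-o(1)$, letting $\epsilon\to0$ proves (\ref{conv}).
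\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{Th3}]
For (\ref{par1}), put $\Gamma=\lambda+\sqrt d$ and take $s=2$, $\theta=1/6$ and $\mu=d/(6\Gamma^2)$ in (\ref{conv}). Then $\kappa=1/6$, and the minimum equals $d/(3\Gamma)$ when $\Gamma\leq d/12$. Also $\mu(1+\lambda)\leq d/(6\Gamma)$. This gives (\ref{par1}).

Next fix $\mu\in(0,1]$, and take $\theta=2/\sqrt{\mu d}$ and $s=\lceil\frac14\log d\rceil$. These choices are admissible for large $d$, and $\kappa=1-O(d^{-1/4}\log d)$. Hence
\[
R(t\sqrt d)-d\geq(2\sqrt\mu-\mu t)\sqrt d-O(d^{1/4}\log d).
\]
Choosing $\mu=1$ for $t\leq1$ and $\mu=1/t^2$ for $t>1$ gives the lower bounds in (\ref{par2}) and (\ref{par3}).

For the upper bounds, Proposition \ref{prop:lin} gives $R(0)\leq d+2\sqrt d+2$. Consider also the scheme of length $m$ with roles $u\in[m]$, in which role $u$ holds $Z_u$ and the hint from $v$ is $a\cdot Z_v$. It has no errors, costs $d+m-1$, and leaks at most $d/m$ per symbol. With $m=\lceil\sqrt d/t\rceil$ it gives $R(t\sqrt d)\leq d+\sqrt d/t$, which settles $t\geq1$. For $0<t<1$, time-share between the two error-free codes for $t=0$ and $t=1$. This gives $R(t\sqrt d)\leq d+(2-t)\sqrt d+2$.
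\end{IEEEproof}

\section{\label{sec:compare}Comparison and Examples}

In \cite{TSP} the encoder is deterministic, and only the links $[K]$ and $\{1\},\ldots,\{K\}$ are present. By Theorems 1 and 2 of that paper, the rates achievable with maximal equivocation are those with $R_0\geq I(\Xb;W)$ and $R_k\geq H(X_k|W)$, for some $W$ such that $W-X_k-\Xb$ is a Markov chain for every $k$. The common information $C$ is the maximum of $I(\Xb;W)$ over such $W$. The Markov chains give $I(X_k;W)=I(\Xb;W)$, so the minimum sum rate in that network is
\begin{equation}
\sum_{k=1}^KH(X_k)-(K-1)C.\label{old}
\end{equation}
We have changed the model in two ways, by adding links and by allowing randomization. Neither change suffices alone.

\begin{proposition}
\label{prop:both}Consider the parity source under full privacy. The minimum sum rate is $2^d-1$ if only the common and private links are used, even with a randomized encoder. It is also $2^d-1$ if the encoder is deterministic, even with all links available.
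\end{proposition}

\begin{IEEEproof}
Private links achieve $2^d-1$. For the converse, let $S$ contain two distinct decoders $a$ and $b$. Since $X_a^n$ and $X_b^n$ are independent,
\begin{align*}
I(Z^n;J_S)&=I(X_a^n;J_S)+I(Z^n;J_S|X_a^n)\\
&\leq I(X_a^n;J_S|X_b^n)+L_a\leq L_b+L_a .
\end{align*}
In the first case, the only shared link therefore carries $n\cdot o(1)$ bits of information about $Z^n$, as $\epsilon\to0$. In the second case $H(J_S)=I(Z^n;J_S)$, so all shared links together have entropy $n\cdot o(1)$. In both cases Fano's inequality forces every private link to have rate at least $1-o(1)$.
\end{IEEEproof}

\begin{example}
The parity source needs sum rate $d$ without privacy, and $2^d-1$ with full privacy in the network of \cite{TSP}. A standard additive masking achieves $2d$ with subset links. One stores the bits $U_i$ and $U_i+Z(i)$, where $Z(i)$ is the $i$th coordinate of $Z$ and $U$ is uniform subject to $\sum_iU_i=0$, and decoder $a$ reads $U_i+a_iZ(i)$ for each $i$. Theorem \ref{Th3} shows that the optimum is $d+(2+o(1))\sqrt d$.
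\end{example}

\begin{example}
Let $X_k=X_0\oplus N_k$, where $X_0\sim\mathrm{Ber}(1/2)$ and $N_k\sim\mathrm{Ber}(\alpha)$ are all independent, $0<\alpha<1/2$ and $K\geq2$. The distribution has full support. A channel $p(w|x_1,\ldots,x_K)$ that depends only on $x_1$, and also only on $x_2$, is then constant. Thus $C=0$, and (\ref{old}) equals one bit per user. On the other hand, $h=1$ and $KH(N_1)\leq\Hb\leq KH(N_1)+1$, so Theorem \ref{Th1} gives
\[
\lim_{K\to\infty}R(0)/K=H(N_1).
\]
This is also the limit without privacy. The symmetry of the example is not needed. For any joint distribution of $K$ variables on alphabets of size at most $q$, (\ref{main0}) shows that full privacy costs at most $6(\log q)/\sqrt K$ bits per user.
\end{example}

\section{\label{sec:conclusion}Concluding Remarks}

With subset links and a randomized encoder, full privacy against individual decoders raises the sum rate above the joint entropy by $O(\sqrt{h\Hb})$ for every finite memoryless source, and this order is attained. The G\'{a}cs-K\"{o}rner common part limits what one common link can reveal, but its absence does not prevent efficient private compression.

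Several questions remain. As $h/\Hb\to0$, the worst-case coefficient of $\sqrt{h\Hb}$ is exactly $2$ for linear sources. For general sources we have shown only that it lies between $2$ and $4\sqrt2$. We do not know whether the square-root bound holds for general sources with vanishing unnormalized leakage. Our codes use exponentially many links and very long blocks, and they do not protect against colluding decoders.

\section{Appendix: Proof of Theorem \ref{Th1}}

Fix an integer $m\geq1$ and $\delta\in(0,1)$. Call an element of $\mathcal{X}^\ell$ a \emph{segment}, and let $P$ now denote the distribution of $\Xb^\ell$. Let $\mathcal{A}$ be the set of segments $a$ with
\[
P(a)\geq2^{-\ell(\Hb+\delta)},\qquad\Pr(X_k^\ell=[a]_k)\geq2^{-\ell(h+\delta)}
\]
for all $k$. By the law of large numbers, $P(\mathcal{A})\geq1-\delta$ for all large $\ell$. We have $|\mathcal{A}|\leq2^{\ell(\Hb+\delta)}$, and $[a]_k$ takes at most $2^{\ell(h+\delta)}$ values for $a\in\mathcal{A}$.

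We build role schemes and let first $\ell\to\infty$ and then $\delta\to0$. The number of roles stays fixed. Proposition \ref{prop:role} therefore turns vanishing error into vanishing error, and it preserves the bounds on cost and on leakage per symbol.

\subsection{Proof of (\ref{main0})}

The scheme of Theorem \ref{Th2} pays for two scrambled copies of the source and two keys of the same size. Here we store one scrambled copy, cut into $m$ pieces that use the same key. This is safe because each role holds only one piece and cannot reconstruct the key.

Fixing the composition: Let $b=\lceil|\mathcal{A}|/\delta^2\rceil$ and $n=mb\ell$. Regard $\Xb^n$ as $m$ pieces of $b$ segments each. Fix a word $z\in\mathcal{A}^b$ in which every $a\in\mathcal{A}$ occurs at least $\lfloor bP(a)\rfloor$ times.

Let $N_a$ be the number of occurrences of $a$ in a given piece. Keep the first $\min\{N_a,\lfloor bP(a)\rfloor\}$ occurrences of each $a\in\mathcal{A}$. Overwrite all other segments, by a fixed rule, so that the piece becomes a rearrangement of $z$. Since $N_a$ has mean $bP(a)$ and variance at most $bP(a)$, the expected number of overwritten segments in the piece is at most
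\[
\delta b+\sum_{a\in\mathcal{A}}\big(\sqrt{bP(a)}+1\big)\leq\delta b+\sqrt{b|\mathcal{A}|}+|\mathcal{A}|\leq3\delta b .
\]
Call the resulting pieces $\tilde X_1,\ldots,\tilde X_m$.

Let $\Lambda$ list the overwritten positions in all pieces, with their old and new values. If there are more than $\sqrt\delta\,mb$ such positions, declare a failure, replace $\Lambda$ by a failure symbol, and set every $\tilde X_i=z$. By Markov's inequality, failure has probability at most $3\sqrt\delta$. The list takes at most $1+2^{mb}|\mathcal{X}|^{2\sqrt\delta n}$ values, and hence at most $2^{n\eta}$ values, where
\[
\eta=2/\ell+2\sqrt\delta\log|\mathcal{X}| .
\]
It has two properties:
\begin{enumerate}
\item[(a)] The words $[\tilde X_1]_k,\ldots,[\tilde X_m]_k$ are always determined by $(X_k^n,\Lambda)$.
\item[(b)] Unless there is a failure, these words and $\Lambda$ determine $X_k^n$.
\end{enumerate}

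Encoding scheme: Draw independent uniform permutations $\pi,\sigma_0,\sigma_1$ of the $b$ segment positions, independently of the source. The shares are
\[
\Lambda,\quad\pi\tilde X_1,\ldots,\pi\tilde X_m,\quad\sigma_0,\quad\sigma_1,\quad\sigma_0\pi^{-1},\quad\sigma_1\pi^{-1}.
\]
The roles are the $2m$ pairs $(e,i)\in\{0,1\}\times[m]$. Role $(e,i)$ holds
\[
\Lambda,\qquad\pi\tilde X_i,\qquad\sigma_e,\qquad\sigma_{1-e}\pi^{-1}.
\]
For every $j\in[m]$, the hint from role $(1-e,j)$ to role $(e,i)$ is
\begin{equation}
\big[(\sigma_e\pi^{-1})(\pi\tilde X_j)\big]_k=\sigma_e[\tilde X_j]_k .\label{hint}
\end{equation}
This is a valid hint, because role $(1-e,j)$ holds both $\sigma_e\pi^{-1}$ and $\pi\tilde X_j$. Between roles with the same $e$ there are no hints, that is, $Q_{uv}=1$.

Decoding: In role $(e,i)$, decoder $k$ applies $\sigma_e^{-1}$ to its $m$ hints and obtains every $[\tilde X_j]_k$. By (b), it recovers $X_k^n$ with error probability at most $3\sqrt\delta$.

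Leakage: The permutations $\sigma_e$, $\sigma_{1-e}\pi^{-1}$ and $\pi$ are independent and uniform, and they are independent of the source. So, given the source and the two permutations held by the role, the share $\pi\tilde X_i$ is uniform over the rearrangements of $z$. The triple
\[
(\pi\tilde X_i,\ \sigma_e,\ \sigma_{1-e}\pi^{-1})
\]
is therefore independent of $\Xb^n$, and $\Lambda$ is a function of $\Xb^n$. By (\ref{hint}) and (a), the whole view is a function of this triple, $\Lambda$ and $X_k^n$. Hence
\[
I(\Xb^n;T_{k,(e,i)}|X_k^n)\leq H(\Lambda)\leq n\eta .
\]

Cost: The list costs at most $\eta$ per symbol, and the $m$ scrambled pieces together cost at most $\Hb+\delta$. Since $b\leq2|\mathcal{A}|/\delta^2$, the four permutations cost at most
\[
\frac{4b\log b}{mb\ell}\leq\frac4m\Big(\Hb+\delta+\frac{\log(2/\delta^2)}{\ell}\Big).
\]
There are $2m^2$ hints of at most $b\ell(h+\delta)$ bits each, and they cost at most $2m(h+\delta)$. Taking the limits and applying Proposition \ref{prop:role}, we obtain
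\begin{equation}
R(0)\leq\Hb+\frac{4\Hb}m+2mh\qquad\text{for every }m\geq1.\label{mbound}
\end{equation}

Choose $m$ with $m(m-1)\leq2\Hb/h\leq m(m+1)$. Then $|4\Hb/m-2mh|\leq2h$, and so
\[
\Big(\frac{4\Hb}m+2mh\Big)^2\leq32h\Hb+4h^2\leq36h\Hb,
\]
where the last step uses $h\leq\Hb$. With (\ref{mbound}), this proves (\ref{main0}).

\subsection{Proof of (\ref{main1})}

Take $n=m\ell$, and split the source into $m$ segments. Replace each segment outside $\mathcal{A}$ by a fixed element of $\mathcal{A}$, obtaining $\tilde X_1,\ldots,\tilde X_m$. The roles are $u\in[m]$. Role $u$ holds $\tilde X_u$, and the hint from $v$ to any other role is $[\tilde X_v]_k$.

The error probability is at most $m\delta$, and the cost is at most $\Hb+\delta+(m-1)(h+\delta)$. Given $X_k^n$, the view is determined by $\tilde X_u$ and the $m$ bits that record which segments were replaced. The leakage is therefore at most $\ell(\Hb+\delta)+m$. Taking the limits and applying Proposition \ref{prop:role} gives
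\[
R(\Hb/m)\leq\Hb+(m-1)h .
\]
For $m=\lceil\Hb/\lambda\rceil$ we have $\Hb/m\leq\lambda$ and $m-1\leq\Hb/\lambda$, which proves (\ref{main1}).

\end{document}
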